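\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{d_{TV}}

\title{Attractive Models Have Few Metastable States:\\ The Sample--Time Tradeoff of Short-Run MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attractive models, also called ferromagnetic, log-supermodular or totally positive, are a standard class of high-dimensional distributions with positive interactions. Local Markov chains on them can take exponential time to mix. A common remedy is to start the chain at a training point, and its cost depends on how many metastable states the training set has to cover. In general graphical models this number can be $2^{\Omega(n)}$. Can the same happen when all interactions are positive? We prove that it cannot, and determine the worst-case tradeoff almost exactly. For every attractive model of bounded width on $n$ bits, $T\ge n^4$ sweeps of the Gibbs sampler erase all but $O(n\log\log T/\log T)$ nats of information about a stationary starting point. Consequently, $M$ training points suffice to generate the distribution once $\log M\cdot\log T\gtrsim n\log\log T$, while $\log M\cdot\log T\gtrsim n$ is necessary. The result tolerates learned conditionals, and it extends to hard constraints, mixtures and Langevin dynamics. We also show that attractive measures never shatter.
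\end{abstract}

\section{Introduction}

A distribution $\mu$ on $\{0,1\}^n$, or a density $\mu$ on $\R^n$, is \emph{attractive} if
\[
\mu(x\wedge y)\,\mu(x\vee y)\ \ge\ \mu(x)\,\mu(y)\qquad\text{for all }x,y,
\]
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. These models are widely used in image analysis and probabilistic inference \cite{GPS89,DK14}. Their algorithmic properties are mixed:
\begin{enumerate}
\item Optimization is easy. On the hypercube, a most likely configuration can be found by submodular minimization, and in the pairwise case by a minimum cut \cite{GPS89}.
\item Sampling appears harder. Ferromagnetic Ising models are tractable when all external fields have the same sign \cite{JS93}. With arbitrary fields they are equivalent to \#BIS, the problem of counting independent sets in bipartite graphs \cite{GJ07}.
\item Local dynamics can be very slow, because low-temperature phases are separated by bottlenecks.
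\end{enumerate}

In generative modeling, slow mixing need not be fatal. One can start the chain at a random training point and stop it early, as in contrastive divergence \cite{Hinton02}. We call this \emph{short-run MCMC}. It generates the right distribution if the training set covers the metastable states, and this has been proved for targets with few slow modes \cite{KV23,KLV25,HMRW24}. At the other extreme are \emph{shattered} measures, which split into $2^{\Omega(n)}$ well-separated clusters \cite{AC08,AMS23}. For these, the chain stays near its training set unless it is given exponentially many samples or steps.

In this work we ask where attractive models lie between these extremes. The known evidence against glassy behavior concerns their statics: in the random-field Ising model, the spin-glass susceptibility is bounded by the ferromagnetic one \cite{KRZ10}, and the overlap of two samples concentrates \cite{Chatterjee15}. Such statements do not bound the number of metastable states, since overlaps can concentrate in shattered measures too. To our knowledge, no subexponential bound on the resources needed by short-run MCMC was known, even for ferromagnetic Ising models of bounded degree. We prove such a bound on every graph and at every fixed temperature, and show that it is nearly optimal.

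\subsection{Our Results}

We begin with binary models. Write $\partial_iH(x)=H(x^{i\to1})-H(x^{i\to0})$.

\begin{assumption}\label{ass:model}
The distribution $\mu\propto e^{H}$ on $\{0,1\}^n$, $n\ge2$, is attractive; equivalently, $\partial_i\partial_jH\ge0$ for $i\ne j$. It has \emph{width} at most $\lambda$, where $\lambda\ge 1$: for every $i$,
\[
\max_x|\partial_iH(x)|\le\lambda,\qquad \sum_{j\ne i}\max_x|\partial_i\partial_jH(x)|\le\lambda .
\]
\end{assumption}

\begin{remark}
An Ising model $H(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i$ with $J_{ij}\ge0$ satisfies the assumption if $|\theta_i|+\sum_jJ_{ij}\le\lambda$ for all $i$. The fields $\theta_i$ may have either sign, and higher-order interactions are allowed. Since $\lambda$ can be any constant, this is not a high-temperature condition.
\end{remark}

The sampler only needs the conditional probabilities $p_i(x)=\mu(X_i=1\mid X_{-i}=x_{-i})$, and these may be learned.

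\begin{definition}\label{def:accurate}
Functions $\hat p_1,\dots,\hat p_n:\{0,1\}^n\to[0,1]$ are \emph{$\eta$-accurate} if $\sum_i\E_{X\sim\mu}|\hat p_i(X)-p_i(X)|\le\eta$.
\end{definition}

\begin{remark}
Accuracy is required only on average over $\mu$. The $\hat p_i$ need not be monotone, nor be the conditionals of any joint distribution. For Ising models of constant width, they can be learned from $\mathrm{poly}(n/\eta)$ samples in polynomial time \cite{KM17}.
\end{remark}

A \emph{sweep} of the Gibbs sampler visits $i=1,\dots,n$ in order and resets $x_i$ to a Bernoulli variable with mean $\hat p_i(x)$. Draw $M$ independent training points from $\mu$, independently of the $\hat p_i$. Pick one of them uniformly and run $T$ sweeps from it. We write $\hat\mu$ for the law of the output \emph{given the training set}.

\begin{theorem}\label{thm:main}
Let $\mu$ satisfy Assumption~\ref{ass:model}, and let $n^4\le T\le e^n$ and $M\ge2$. There is a constant $C_\lambda$, depending only on $\lambda$, for which the following hold.
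\begin{enumerate}
\item If $X_0\sim\mu$ and $X_T$ is the result of $T$ sweeps with the exact conditionals, then their mutual information satisfies
\begin{equation}\label{eq:memory}
I(X_0;X_T)\ \le\ C_\lambda\,\frac{n\log\log T}{\log T}.
\end{equation}
\item With $\eta$-accurate conditionals,
\begin{equation}\label{eq:main}
\E\,\TV(\hat\mu,\mu)\ \le\ C_\lambda\,\frac{n\log\log T}{\log T\,\log M}+\eta T .
\end{equation}
\end{enumerate}
\end{theorem}

The left side of \eqref{eq:memory} measures the entropy of the metastable states at time scale $T$. It is already $o(n)$ after polynomially many steps. It also equals the expected KL divergence from $\mu$ of a chain started at a single training point.

For constant $\lambda$ and constant target accuracy, \eqref{eq:main} shows that it suffices to take
\[
M,\ T,\ 1/\eta\ =\ \exp\big(O(\sqrt{n\log n})\big).
\]
The next theorem shows that the tradeoff is optimal up to the factor $\log\log T$, and that attractiveness is essential.

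\begin{theorem}\label{thm:lower}
Suppose the exact conditionals are used.
\begin{enumerate}
\item Let $n\ge 2$, $T\ge n^4$ and $\log_2M\le n/(3\log T)-3$. Then some attractive Ising model of width at most $18$ has $\E\,\TV(\hat\mu,\mu)\ge1/2$.
\item For infinitely many $n$ there is a non-attractive Markov random field, whose degree and width are bounded by absolute constants, with $\E\,\TV(\hat\mu,\mu)\ge1/2$ for all $M,T\le2^{n/4}$.
\end{enumerate}
\end{theorem}

Thus the worst-case total cost $M+T$ of short-run Gibbs sampling is $\exp(\tilde\Theta(\sqrt n))$ for attractive models of bounded width, whereas it is $\exp(\Omega(n))$ for general ones.

The argument extends in two directions. First, larger moves remove the need for a width bound. Call a distribution \emph{attractive up to flips} if it becomes attractive after some coordinates are complemented. Examples include the hard-core model on any bipartite graph and the random-cluster model with $q\ge1$.

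\begin{theorem}\label{thm:mixture}
Let $n\ge3$, and let $\mu$ be any mixture of $k$ distributions on $\{0,1\}^n$, each attractive up to its own set of flips. Replace the Gibbs sampler by the lazy Metropolis chain whose proposals are uniform in a Hamming ball of radius $\lceil\sqrt{n\log n}\,\rceil$. After $T=\exp(O(\sqrt n\log^{3/2}n))$ steps, for every $M\ge 2$,
\[
\E\,\TV(\hat\mu,\mu)=O\left(\frac{\log k+\sqrt n\log^{3/2}n}{\log M}\right).
\]
\end{theorem}

\begin{remark}
The chain in Theorem~\ref{thm:mixture} only queries the unnormalized density. Without training data, this class needs $2^{\Omega(n)}$ such queries even for $k=2$. To see this, mix the uniform distribution with a point mass at an unknown location.
\end{remark}

Second, the variables may be continuous.

\begin{theorem}\label{thm:langevin}
Let $\mu\propto e^{-V}$ on $\R^n$, where $V\in C^2$, $\partial_i\partial_jV\le0$ for $i\ne j$, and $\|\nabla^2V\|_{op}\le\beta$. Choose $R$ so that
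\[
\kappa:=\beta R^2\ge1,\qquad \E_\mu\|X\|_2^2\le nR^2,\qquad \delta:=\P_\mu(\|X\|_\infty>R)\le1/2 .
\]
Let $s$ be a Lipschitz vector field with $\E_\mu\|s-\nabla\log\mu\|_2^2\le\epsilon_{\rm score}^2$. Let $T$ be an integer with $e^{16\kappa}n^{40}\le T\le e^n$. Define $\hat\mu$ by running $dX_t=s(X_t)\,dt+\sqrt2\,dW_t$ for time $T/\beta$ from one of $M\ge2$ training points. Then
\[
\E\,\TV(\hat\mu,\mu)\le O\left(\frac{\kappa\,n\log^2n}{\log T\,\log M}\right)+2\delta+\frac3n+\epsilon_{\rm score}\sqrt{T/\beta}.
\]
\end{theorem}

\subsection{Further Discussion}

\paragraph{One consequence: attractive measures do not shatter.}
Our method also gives a geometric statement that involves no dynamics. Suppose that sets at pairwise Hamming distance greater than $B$ carry mass $1-o(1)$ under an attractive measure. If $B\to\infty$, however slowly, then the identity of the set containing a sample has entropy $o(n)$ (Corollary~\ref{cor:shatter}). In particular, the sets cannot all have mass $e^{-\Omega(n)}$.

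\paragraph{Related Experimental Work.}
Short chains started at data are the basis of contrastive divergence \cite{Hinton02}. Nijkamp et al.\ \cite{Nijkamp20} found that short and long runs of a learned energy model can behave very differently. This is a reason to want guarantees that, like Definition~\ref{def:accurate}, assume nothing about the learned model away from the data.

\paragraph{Related Theoretical Work.}
Koehler and Vuong \cite{KV23} analyzed data-based initialization for mixtures of strongly log-concave distributions. To handle learned transitions, we use their observation that the ideal chain is stationary once we average over the training set. Huang, Mohanty, Rajaraman and Wu \cite{HMRW24} treated mixtures through weak Poincar\'e inequalities.

The closest work is that of Koehler, Lee and Vuong \cite{KLV25}. They showed that $\tilde O(k/\epsilon^2)$ samples suffice when the generator has at most $k$ small eigenvalues, and they verified this for approximately low-rank Ising models. Their bound for those models is exponential in the number of large eigenvalues of the interaction matrix, which can be $\Omega(n)$ for a bounded-degree ferromagnet. Mixing within a phase is known for particular ferromagnets, including lattices \cite{GS22} and random regular graphs \cite{GS26}. We assume no description of the phases and no structure in the graph.

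Risteski and Vuong \cite{RV26} showed that learning to sample general bounded-width Ising models is cryptographically hard. Liu and Yin \cite{LY26} recently gave an $\exp(\tilde O(n^{1/3}))$-time approximation algorithm for \#BIS, in a framework that includes ferromagnets with arbitrary fields. When a single binary attractive model is given explicitly, their running time is better than ours. Our results concern what the local chain itself achieves, and Theorem~\ref{thm:lower} shows that it cannot reach their exponent. They also cover learned models that are not attractive, as well as mixtures for which data are indispensable.

Several ingredients of our proof are known. Revealing coordinates under a monotone coupling is used in sharp-threshold theory \cite{DRT19} and in coupling independence \cite{CZ23}. Bounds of order $1/t$ on conditional covariances appear in \cite{Eldan20,EM22}. That a slowly mixing chain still equilibrates locally is the theme of \cite{LMRRW24}. The passage from mutual information to a number of samples is soft covering \cite{HV93,Cuff13}. Our main new tool is the information inequality in Theorem~\ref{thm:information}.

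\paragraph{Questions for future work.}
Our upper and lower bounds differ by a factor $\log\log T$, and we do not know which is the truth. We also do not know the optimal dependence on the accuracy $\epsilon$, which enters our bound on $\log M$ as a factor $1/\epsilon$. Finally, Theorem~\ref{thm:lower} applies to chains that start from one training point. Could a sampler that recombines several training points run in polynomial time?

\section{Technical Overview}

This section sets up notation and explains the argument. Full proofs are in the appendices.

\paragraph{Notation.}
Logarithms are natural unless a base is shown. We write $h$ for the binary entropy and $\bar h(u)=h(\min\{u,1/2\})$. The function $\bar h$ is nondecreasing, concave and subadditive on $[0,\infty)$, and
\begin{equation}\label{eq:hbar}
\bar h(u)\le u\,\big(1+\log_+(1/u)\big).
\end{equation}
A \emph{channel} $Q$ assigns a probability measure $Q_x$ to each input $x$. For an input law $\nu$, the output law is $\nu Q$. We put $d_Q(x,x')=\TV(Q_x,Q_{x'})$.

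\paragraph{Local pairings.}
We need to measure how well a channel distinguishes nearby inputs when both are typical.

\begin{definition}
A \emph{$B$-local pairing} of $\nu$ is a nonnegative measure $\pi$ on pairs $(x,x')$ with $\|x-x'\|_1\le B$, both of whose marginals are at most $\nu$. The \emph{local sensitivity} of $Q$ is
\[
\omega_B(\nu,Q)=\sup_\pi\int d_Q\,d\pi ,
\]
where the supremum is over $B$-local pairings of $\nu$.
\end{definition}

If $\nu$ is an average of measures $\nu_w$, then the same average of $B$-local pairings of the $\nu_w$ is a $B$-local pairing of $\nu$. We use this fact repeatedly.

\subsection{Proof sketch}

\paragraph{High-level discussion.}
A chain run for time $T$ can cross barriers of height about $\log T$. It should therefore forget any feature of its starting point that can be changed by flipping $B\approx\log T$ sites. If the features it remembers lived on disjoint sets of sites, there would be at most $n/B$ of them. We prove that attractive models behave almost as if this were so.

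\paragraph{Some challenges to overcome.}
For general models the intuition is false. An error-correcting code stores $\Omega(n)$ bits, although changing any one of them requires $\Omega(n)$ flips. If the clusters of an attractive model formed a sublattice, we could count them directly. However, the meet and join of two typical samples are usually atypical, and there is no canonical definition of a cluster. We avoid defining clusters and bound $I(X_0;X_T)$ instead.

\paragraph{Revealing the starting point.}
(\emph{Appendix~\ref{sec:information}}) Reveal the coordinates of $X_0$ in random order. By the chain rule, it suffices to bound how much each revealed bit changes the law of $X_T$. Attractiveness lets us couple the two possible completions of $X_0$ monotonically. Call the set on which they differ the \emph{avalanche} of the bit.

The expected size of the avalanche is proportional to a row sum of the conditional covariance matrix. The total of these row sums is the conditional variance of the number of ones in $X_0$. After a fraction $t$ of the coordinates has been revealed, that variance is $O(n/t)$, because the revealed coordinates form a random poll. The average avalanche therefore has size $O(1/t)$. By Markov's inequality, the expected number of avalanches larger than $B$ is of order at most
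\[
n\int_0^1\min\Big\{1,\frac1{tB}\Big\}\,dt=\frac{n(1+\log B)}{B}.
\]

\paragraph{Small avalanches are forgotten.}
(\emph{Appendix~\ref{sec:forgetting}}) A stationary chain has at most $n$ nats of information to lose, so by time $T$ it loses at most $O(n/T)$ per sweep. Its output at time $T$ therefore barely depends on the outcome of its first sweep. Two inputs at distance $B$ can be sent to the same state by one sweep with probability $e^{-O(B)}$. Together, these facts make $\omega_B$ negligible when $B$ is a small multiple of $\log T$.

\paragraph{From information to samples.}
(\emph{Appendix~\ref{sec:sampling}}) Soft covering turns a bound $I$ on the mutual information into a total variation error $O((I+1)/\log M)$. Learned conditionals add $\eta T$ to this error.

\subsection{Technical ingredient: an information inequality for attractive measures}

The revealing argument applies to any channel, not only to Markov chains.

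\begin{theorem}\label{thm:information}
Let $\mu$ be a mixture of $k$ distributions on $\{0,1\}^n$, each attractive up to flips. Let $X\sim\mu$ and $Y\sim Q_X$ for a channel $Q$. For real $B\in[2,n]$, put
\[
a=\frac{1+\log B}{B}+\omega_B(\mu,Q).
\]
Then $I(X;Y)\le\log k+n\,\bar h(a)$. If $k=1$ and all the conditionals $p_i(x)$ lie in $[b,1-b]$, then also $I(X;Y)\le na/b$.
\end{theorem}

In words, an observation that cannot distinguish nearby typical configurations carries little information about an attractive measure.

\begin{corollary}\label{cor:shatter}
Let $\mu$ be attractive on $\{0,1\}^n$ and let $B\in[2,n]$. Let $S_1,\dots,S_m$ be sets at pairwise Hamming distance greater than $B$, whose union has mass $1-\delta$. For $X\sim\mu$, let $Y$ be the index of the set containing $X$, or $0$ if there is none. Then the entropy of $Y$ is at most
\[
n\,\bar h\Big(\frac{1+\log B}{B}+2\delta\Big).
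\]
\end{corollary}

\newpage
\appendix

\section{Organization of Appendix}

Appendix~\ref{sec:prelim} states the standard results that we use. Appendix~\ref{sec:information} proves Theorem~\ref{thm:information} and Corollary~\ref{cor:shatter}. Appendix~\ref{sec:forgetting} bounds the local sensitivity of a Markov chain. These are combined in Appendix~\ref{sec:sampling} to prove Theorems~\ref{thm:main} and~\ref{thm:mixture}, and in Appendix~\ref{sec:langevin} to prove Theorem~\ref{thm:langevin}. Appendix~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

We use the chain rule, the data processing inequality and Pinsker's inequality without comment. We also use the Bretagnolle--Huber inequality \cite{BH79}, which states that $1-\TV(P,P')\ge\frac12e^{-\KL(P\|P')}$.

\subsection{Positive association}

A probability measure is \emph{associated} if $\Cov(f,g)\ge0$ for all bounded, coordinatewise nondecreasing $f$ and $g$.

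\begin{proposition}[\cite{FKG71,KR80}]\label{prop:fkg}
Every attractive distribution on $\{0,1\}^n$, and every attractive density on a box in $\R^n$, is associated.
\end{proposition}

Attractiveness is preserved under multiplication by a nonnegative function of one coordinate. In particular, it is preserved under conditioning on coordinates and under restriction to a box.

\begin{proposition}[\cite{Strassen65}]\label{prop:strassen}
Let $\nu^0,\nu^1$ be probability measures on $[0,1]^n$ with $\E_{\nu^0}f\le\E_{\nu^1}f$ for all bounded nondecreasing $f$. Then they have a coupling $(X^0,X^1)$ with $X^0\le X^1$ coordinatewise.
\end{proposition}

\subsection{Soft covering}

The following is a standard form of soft covering \cite{HV93,Cuff13}. We include the proof.

\begin{lemma}\label{lem:covering}
Let $X\sim\nu$, $Y\sim Q_X$, and $I=I(X;Y)<\infty$. If $X^1,\dots,X^M$ are independent samples from $\nu$ and $M\ge2$, then
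\[
\E\,\TV\Big(\frac1M\sum_{m=1}^MQ_{X^m},\ \nu Q\Big)\le\frac{2I+2}{\log M}.
\]
\end{lemma}

\begin{proof}
Let $r(x,y)=\frac{dQ_x}{d(\nu Q)}(y)$, so that $\E_{X\sim\nu}r(X,y)=1$ for almost every $y$. Split $r=r_1+r_2$, where $r_1=r\,\mathbf 1[r\le\sqrt M]$.

Since $\E_Xr_1(X,y)^2\le\sqrt M$, the empirical mean of $r_1(\cdot,y)$ has expected absolute deviation at most $M^{-1/4}$. The corresponding deviation for $r_2$ is at most $2\E_Xr_2(X,y)$. Integrating against $\nu Q$, the left side of the lemma is at most
\[
\tfrac12M^{-1/4}+\P\big(\log r(X,Y)>\tfrac12\log M\big).
\]
The negative part of $\log r(X,Y)$ has expectation at most $\sup_{u\le1}u\log(1/u)=1/e$. By Markov's inequality, the probability above is at most $2(I+1/e)/\log M$. Finally, $\frac12M^{-1/4}\le1/\log M$.
\end{proof}

\subsection{Girsanov's theorem}

\begin{proposition}[see {\cite[proof of Theorem 9]{CCLLSZ23}}]\label{prop:girsanov}
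Let $b$ be a Lipschitz vector field and let $u_t$ be adapted. Suppose that
\[
dX_t=(b(X_t)+u_t)\,dt+\sqrt2\,dW_t,\qquad dX'_t=b(X'_t)\,dt+\sqrt2\,dW_t,
\]
with the same starting point. Then the KL divergence of the law of $X_\tau$ from the law of $X'_\tau$ is at most $\frac14\E\int_0^\tau\|u_t\|_2^2\,dt$.
\end{proposition}

\section{Information Inequality for Attractive Measures}\label{sec:information}

We first analyze the effect of revealing one bit. We allow $X$ to take values in $[0,1]^n$, which will be needed in Appendix~\ref{sec:langevin}.

\begin{lemma}[One revealed bit]\label{lem:bit}
Let $\nu$ be an associated measure on $[0,1]^n$, let $X\sim\nu$, and fix $i\in[n]$ and $B>0$. Given $X$, draw $Z\sim\mathrm{Bernoulli}(X_i)$ and $Y\sim Q_X$ independently. Let $p=\E X_i$ and $p_*=\min\{p,1-p\}$. There are a number $\alpha\in[0,1/2]$ and a $B$-local pairing $\pi$ of $\nu$ such that
\begin{equation}\label{eq:bit-info}
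I(Z;Y)\le h(\alpha),\qquad p_*\,I(Z;Y)\le\alpha,
\end{equation}
and
\begin{equation}\label{eq:bit-avalanche}
\alpha\le\frac2B\sum_{j=1}^n\Cov_\nu(X_i,X_j)+\int d_Q\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
If $p_*=0$, take $\alpha=0$ and $\pi=0$. Otherwise let $\nu^z$ be the law of $X$ given $Z=z$, and set
\[
\Delta=\TV(\nu^0Q,\nu^1Q),\qquad\alpha=p_*\Delta .
\]

We can write $\nu^zQ=(1-\Delta)R+\Delta R^z$ for probability measures $R,R^0,R^1$. So $Y$ can be generated from $Z$ by tossing an independent coin $E$ of bias $\Delta$, and then sampling from $R$ if $E=0$ and from $R^Z$ if $E=1$. It follows that
\[
I(Z;Y)\le I(Z;Y\mid E)\le\Delta\,h(p_*).
\]
Concavity of $h$ gives $\Delta h(p_*)\le h(p_*\Delta)$. Together with $h\le1$, this proves \eqref{eq:bit-info}.

For every bounded $f$,
\[
\E_{\nu^1}f-\E_{\nu^0}f=\frac{\Cov_\nu(f,X_i)}{p(1-p)} .
\]
This is nonnegative for nondecreasing $f$. Proposition~\ref{prop:strassen} therefore gives a coupling with $X^0\le X^1$. Because the coupling is monotone,
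\[
\E\|X^1-X^0\|_1=\frac{\sum_j\Cov_\nu(X_i,X_j)}{p(1-p)} .
\]
Let $\pi$ be $p_*$ times the law of $(X^0,X^1)$, restricted to pairs at distance at most $B$. Since $\nu=(1-p)\nu^0+p\nu^1$, both marginals of $\pi$ are at most $\nu$. By convexity of total variation,
\[
\alpha\le p_*\,\E\,d_Q(X^0,X^1)\le p_*\,\P\big(\|X^1-X^0\|_1>B\big)+\int d_Q\,d\pi .
\]
Markov's inequality and the bound $p_*\le2p(1-p)$ now give \eqref{eq:bit-avalanche}.
\end{proof}

The next lemma holds for every distribution on the hypercube.

\begin{lemma}[Polling]\label{lem:poll}
Let $X$ be a random element of $\{0,1\}^n$ and let $1\le t<n$. Independently of $X$, choose a uniform $t$-element set $S\subset[n]$ and then a uniform $i\notin S$. Then
\[
\E\sum_j\Cov(X_i,X_j\mid S,i,X_S)\le\frac n{2t}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_jX_j$. The coordinates in $S$ are conditionally constant, so averaging over $i$ shows that the left side equals $\E\Var(\Sigma\mid S,X_S)/(n-t)$.

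The expected conditional variance is at most the mean squared error of the estimator $\frac nt\sum_{j\in S}X_j$. Given $X$, this estimator is unbiased. By the formula for sampling without replacement, its variance is
\[
\frac{n^2}{t}\cdot\frac{\Sigma}{n}\Big(1-\frac\Sigma n\Big)\cdot\frac{n-t}{n-1}\ \le\ \frac{n(n-t)}{2t}.
\]
Dividing by $n-t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:information}]
Let $K$ be the index of the mixture component from which $X$ is drawn. Let $\sigma$ be an independent uniform permutation of $[n]$, and put $\mathcal F_t=(K,\sigma,X_{\sigma(1)},\dots,X_{\sigma(t)})$. By the chain rule,
\begin{equation}\label{eq:chain}
I(X;Y)\le I(K,X;Y\mid\sigma)\le\log k+\sum_{t=0}^{n-1}I(X_{\sigma(t+1)};Y\mid\mathcal F_t).
\end{equation}

Condition on $\mathcal F_t$, and complement the coordinates needed to make component $K$ attractive. This changes neither distances nor mutual information. The conditional law of $X$ is then associated, by Proposition~\ref{prop:fkg}. Apply Lemma~\ref{lem:bit} to it with $i=\sigma(t+1)$, so that $Z=X_i$. Call the resulting number $\alpha_t$ and the resulting pairing $\pi_t$.

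The average of $\pi_t$ over $\mathcal F_t$ is a $B$-local pairing of $\mu$. Hence $\E\int d_Q\,d\pi_t\le\omega_B(\mu,Q)$. Applying Lemma~\ref{lem:poll} within each component and using \eqref{eq:bit-avalanche}, we get
\[
\E\alpha_0\le\frac12,\qquad \E\alpha_t\le\min\Big\{\frac12,\frac n{tB}\Big\}+\omega_B(\mu,Q)\quad(1\le t<n).
\]
Since $2\le B\le n$,
\[
\frac12+\sum_{t=1}^{n-1}\min\Big\{\frac12,\frac n{tB}\Big\}
\le\frac n{2B}+\int_0^n\min\Big\{\frac12,\frac n{uB}\Big\}\,du
=\frac nB\Big(\frac32+\log\frac B2\Big)
\le\frac{n(1+\log B)}B .
\]
Therefore $\sum_t\E\alpha_t\le na$. By \eqref{eq:bit-info} and Jensen's inequality, the sum in \eqref{eq:chain} is at most $\sum_t\E\,\bar h(\alpha_t)\le n\bar h(a)$.

For the second claim, note that a conditional probability of $X_i$ given some of the other coordinates is an average of the $p_i(x)$. So $p_*\ge b$ at every step. The second bound in \eqref{eq:bit-info} then shows that the sum in \eqref{eq:chain} is at most $\sum_t\E\alpha_t/b\le na/b$.
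\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shatter}]
If two points at distance at most $B$ have different labels, then one of them lies outside $\bigcup_jS_j$. The deterministic channel $X\mapsto Y$ therefore has $\omega_B\le2\delta$. Its output entropy equals $I(X;Y)$, so Theorem~\ref{thm:information} gives the claim.
\end{proof}

\section{Analysis of Local Forgetting}\label{sec:forgetting}

This section does not use attractiveness or reversibility.

\begin{lemma}\label{lem:forget}
Let $P$ be a Markov kernel with stationary law $\mu$, and let $(X_t)$ be the stationary chain. Suppose $I_1:=I(X_0;X_1)<\infty$, and let $T\ge2$. There is a function $g\ge0$ with $\E_\mu g\le\sqrt{I_1/T}$ such that, whenever $\TV(P_x,P_{x'})\le1-\rho$ with $\rho>0$,
\[
\TV(P^T_x,P^T_{x'})\le\frac{g(x)+g(x')}{\rho}.
\]
In particular, if this overlap condition holds for all $x,x'$ in the support of $\mu$ at distance at most $B$, then
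\[
\omega_B(\mu,P^T)\le\frac2\rho\sqrt{I_1/T}.
\]
\end{lemma}

\begin{proof}
Put $I_t=I(X_0;X_t)$ and $c_t=I(X_1;X_t\mid X_0)$. For $t\ge2$, the Markov property and stationarity give
\[
c_t=I(X_0,X_1;X_t)-I_t=I_{t-1}-I_t .
\]
The sequence $c_t$ is nonincreasing, by data processing conditionally on $X_0$. Hence $(T-1)c_T\le\sum_{t=2}^Tc_t\le I_1$.

Define
\[
G(x,z)=\TV(P^T_x,P^{T-1}_z),\qquad g(x)=\int G(x,z)\,P_x(dz).
\]
Since $c_T=\E\,\KL(P^{T-1}_{X_1}\|P^T_{X_0})$, Pinsker's and Jensen's inequalities give $\E_\mu g\le\sqrt{c_T/2}\le\sqrt{I_1/T}$.

Now let $R$ be the minimum of the measures $P_x$ and $P_{x'}$, normalized to have mass one. The overlap condition gives $R\le P_x/\rho$ and $R\le P_{x'}/\rho$. By the triangle inequality,
\[
\TV(P^T_x,P^T_{x'})\le\int\big(G(x,z)+G(x',z)\big)R(dz)\le\frac{g(x)+g(x')}\rho .
\]
Integrating against a pairing, whose marginals are at most $\mu$, proves the last claim.
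\end{proof}

\begin{lemma}[Overlap after one sweep]\label{lem:sweep}
Let $\mu$ have width at most $\lambda$, and let $P$ be one sweep of the exact Gibbs sampler. Then for all $x,x'$,
\[
\TV(P_x,P_{x'})\le1-e^{-\lambda\|x-x'\|_1/2}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the set of coordinates on which $x$ and $x'$ differ, and put
\[
u_j=\sum_{i\in A\setminus\{j\}}\max_z|\partial_i\partial_jH(z)| .
\]
Then $\sum_ju_j\le\lambda|A|$.

Couple the two sweeps optimally, one update at a time. As long as all updates have agreed, the current configurations differ only inside $A$. The two log-odds at site $j$ then differ by at most $u_j$. The logistic function changes by at most $\tanh(u/4)$ over an interval of length $u$. So the updates at $j$ agree with conditional probability at least
\[
1-\tanh(u_j/4)=\frac2{1+e^{u_j/2}}\ge e^{-u_j/2}.
\]
If all $n$ updates agree, the two outputs coincide. Multiplying over $j$ proves the lemma.
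\end{proof}

\section{Analysis of Short-Run MCMC}\label{sec:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses imply $T\ge16$, so $\log\log T\ge1$. Set $B=\log T/(2\lambda)$, which is at most $n$. If $B<2$, then \eqref{eq:memory} follows from the trivial bound $I(X_0;X_T)\le n$. So assume $B\ge2$.

Let $P$ be one exact sweep. By Lemma~\ref{lem:sweep}, the overlap condition of Lemma~\ref{lem:forget} holds at distance $B$ with $\rho=T^{-1/4}$. Since $I_1\le n\le T^{1/4}$,
\[
\omega_B(\mu,P^T)\le2T^{1/4}\sqrt{n/T}\le2T^{-1/8}.
\]
All conditionals lie in $[b,1-b]$ with $b=1/(1+e^\lambda)$. Theorem~\ref{thm:information} now gives
\[
I(X_0;X_T)\le(1+e^\lambda)\,n\left(\frac{2\lambda(1+\log\log T)}{\log T}+2T^{-1/8}\right),
\]
which proves \eqref{eq:memory}.

Let $\tilde\mu$ be defined like $\hat\mu$, but with the exact conditionals. We apply Lemma~\ref{lem:covering} with $Q=P^T$. Since $\mu P^T=\mu$ and $n\log\log T/\log T\ge1$, this bounds $\E\,\TV(\tilde\mu,\mu)$ by the first term of \eqref{eq:main}, after enlarging $C_\lambda$.

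It remains to compare $\tilde\mu$ with $\hat\mu$. As in \cite{KV23}, we average over the training set. Start the exact and learned chains at the same random training point, and drive them with the same uniform random variables. The starting point has marginal law $\mu$, and each exact update preserves $\mu$. So the probability that the chains first disagree at a given update of site $i$ is at most $\E_\mu|\hat p_i-p_i|$. Summing over all updates gives $\E\,\TV(\hat\mu,\tilde\mu)\le\eta T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Let $B=\lceil\sqrt{n\log n}\,\rceil$, which lies in $[2,n]$. A Hamming ball of radius $B$ has $v\le(n+1)^B$ points. The chain $P$ stays put with probability $1/2$. Otherwise it proposes a uniform point $y$ in the ball around its current state $x$, and accepts with probability $\min\{1,\mu(y)/\mu(x)\}$.

Let $x\ne x'$ be points of the support at distance at most $B$, labeled so that $\mu(x')\ge\mu(x)$. Then $P_x(x')=1/(2v)$ and $P_{x'}(x')\ge1/2$. So the overlap condition holds with $\rho=1/(2v)$.

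Take $T=16n^3(n+1)^{2B}$. Lemma~\ref{lem:forget} gives $\omega_B(\mu,P^T)\le1/n\le1/B$. By Theorem~\ref{thm:information} and \eqref{eq:hbar},
\[
I(X_0;X_T)\le\log k+\frac nB(2+\log B)(1+\log B)=\log k+O(\sqrt n\log^{3/2}n).
\]
Lemma~\ref{lem:covering} completes the proof.
\end{proof}

\section{Analysis of Langevin Dynamics}\label{sec:langevin}

Throughout this section we work under the hypotheses of Theorem~\ref{thm:langevin}. Let $P$ be the kernel of the exact Langevin diffusion, run for time $1/\beta$. The following is a standard consequence of coupling by change of measure \cite{ATW06}.

\begin{lemma}\label{lem:harnack}
For all $x,x'$, we have $\KL(P_x\|P_{x'})\le\beta\|x-x'\|_2^2$.
\end{lemma}

\begin{proof}
Let $X_t$ be the diffusion started at $x$, and put $\tilde X_t=X_t+(1-\beta t)(x'-x)$. Then $\tilde X_0=x'$ and $\tilde X_{1/\beta}=X_{1/\beta}$. The drift of $\tilde X_t$ is $-\nabla V(X_t)-\beta(x'-x)$. This differs from $-\nabla V(\tilde X_t)$ by at most $2\beta\|x-x'\|_2$ in norm. Now apply Proposition~\ref{prop:girsanov} with $\tau=1/\beta$.
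\end{proof}

A continuous coordinate cannot be revealed with a single bit. We instead reveal many noisy bits, which costs only logarithmic factors.

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
Let $\nu$ be $\mu$ conditioned on the box $[-R,R]^n$. The sign condition on $\nabla^2V$ makes $\mu$ attractive, so $\nu$ is attractive too. Also $\nu\le2\mu$ and $\TV(\nu,\mu)=\delta$.

Identify the box with $[0,1]^n$ through $U=(X+R\mathbf 1)/(2R)$, and measure $\ell_1$ distances in these coordinates. Put $Q=P^T$ and $B=\log T/(16\kappa)$. The range of $T$ gives $1\le B\le n$.

\emph{Step 1: local sensitivity.}
If $\|u-u'\|_1\le B$, then $\|x-x'\|_2^2\le4R^2B$. By Lemma~\ref{lem:harnack} and the Bretagnolle--Huber inequality, the overlap condition holds for such pairs with
\[
\rho=\tfrac12e^{-4\kappa B}=\tfrac12T^{-1/4}.
\]
For independent $X,X'\sim\mu$, convexity of KL divergence gives $I_1\le\E\,\KL(P_X\|P_{X'})\le2\kappa n$. Using the pointwise bound of Lemma~\ref{lem:forget}, together with $\nu\le2\mu$ and $T^{1/4}\ge e^{4\kappa}n^{10}$, we obtain
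\[
\omega:=\omega_B(\nu,Q)\le8\sqrt{2\kappa n}\;T^{-1/4}\le n^{-9}.
\]

\emph{Step 2: noisy observations carry little information about the output.}
Let $X\sim\nu$, $Y\sim Q_X$, and $N=n^5$. For $t=1,\dots,N$, choose an independent uniform index $i_t\in[n]$ and a bit $Z_t\sim\mathrm{Bernoulli}(U_{i_t})$. Given $X$, these observations are independent of each other and of $Y$. Let $O_t$ denote the first $t$ pairs $(i_\ell,Z_\ell)$, and let $O=O_N$.

The likelihood of $O_t$ is a product of functions of single coordinates. The conditional law of $U$ given $O_t$ is therefore attractive, and hence associated. Given $U$, the estimator $\frac nt\sum_{\ell\le t}Z_\ell$ is unbiased for $\sum_jU_j$ and has variance at most $n^2/(4t)$. So for $t\ge1$,
\[
\frac1n\sum_{i,j}\E\Cov(U_i,U_j\mid O_t)\le\frac n{4t}.
\]

Apply Lemma~\ref{lem:bit} conditionally on $(O_t,i_{t+1})$, and average the resulting pairings as in Appendix~\ref{sec:information}. This gives $\E\alpha_t\le n/(2tB)+\omega$ for $t\ge1$. The index $i_{t+1}$ is independent of $(Y,O_t)$, so it contributes no information. By the chain rule, concavity and subadditivity of $\bar h$, and \eqref{eq:hbar},
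\begin{align*}
I(O;Y)&\le\log2+\sum_{t=1}^{N}\bar h\Big(\frac n{2tB}\Big)+N\,\bar h(n^{-9})\\
&\le\log2+\frac n{2B}(1+\log N)\big(1+\log(2N)\big)+n^{-4}(1+9\log n)\\
&=O\Big(\frac{n\log^2n}B\Big).
\end{align*}

\emph{Step 3: the observations almost determine the output law.}
Let $\hat U_j=\frac nN\sum_tZ_t\mathbf 1[i_t=j]$. Given $U$, this estimator is unbiased for $U_j$ and has variance at most $n/N=n^{-4}$. Hence $\E\|\hat U-U\|_1\le1/n$.

Let $X'$ be a conditionally independent copy of $X$ given $O$. Then $\E\|U-U'\|_1\le2/n$, so $\P(\|U-U'\|_1>B)\le2/n$. The law of $(X,X')$, restricted to pairs at distance at most $B$, is a $B$-local pairing of $\nu$. Writing $\bar Q_O=\E[Q_X\mid O]$, we conclude that
\[
\E\,\TV(Q_X,\bar Q_O)\le\E\,d_Q(X,X')\le\frac2n+\omega\le\frac3n .
\]

\emph{Step 4: covering.}
Take independent copies $(X^m,O^m)$ of $(X,O)$, for $m=1,\dots,M$. Apply Lemma~\ref{lem:covering} to the channel $\bar Q$, whose output law is $\nu Q$. Together with Steps 2 and 3, this gives
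\[
\E\,\TV\Big(\frac1M\sum_mQ_{X^m},\ \nu Q\Big)\le\frac3n+O\left(\frac{\kappa n\log^2n}{\log T\,\log M}\right).
\]
Coupling each $X^m$ to a sample from $\mu$ changes the left side by at most $\delta$. Replacing $\nu Q$ by $\mu Q=\mu$ costs at most another $\delta$. This proves the theorem when the score is exact.

\emph{Step 5: the learned score.}
Apply Proposition~\ref{prop:girsanov} with $b=s$ and $u_t=(\nabla\log\mu-s)(X_t)$, and average over a starting point drawn from $\mu$. By stationarity, the expected KL divergence between the exact and learned outputs is at most $\epsilon_{\rm score}^2T/(4\beta)$. By Pinsker's inequality and convexity of total variation, using $s$ adds at most $\epsilon_{\rm score}\sqrt{T/\beta}$ to the expected error.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both proofs use the same fact: on average over the training set, the chain has law $\mu$ before and after each of its $nT$ single-site updates.

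\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Let $\ell$ be the smallest odd integer that is at least $2\log T$. Then $3\le\ell\le3\log T$. The hypothesis on $M$ implies $\ell\le n$.

Form $m=\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ sites, and leave the remaining sites uniform and independent. A block containing $j$ ones contributes $-\frac9\ell\,j(\ell-j)$ to $H$. Within a block, $|\partial_iH|\le9$ and $\partial_i\partial_{i'}H=18/\ell$. So this is an attractive Ising model of width at most $18$. By symmetry and independence, the vector of block majorities is uniform on $\{0,1\}^m$.

An update can change the majority of a block only if that block has $j=(\ell\pm1)/2$ ones. In that case $\frac9\ell j(\ell-j)\ge2\ell$. This event therefore has probability at most $2^\ell e^{-2\ell}\le e^{-\ell}$ under $\mu$. By a union bound, the probability that any majority ever changes is at most
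\[
nTe^{-\ell}\le n/T\le1/8 .
\]

Let $A$ be the set of configurations whose majority vector agrees with that of some training point. Then $\E\hat\mu(A)\ge7/8$. On the other hand, $m\ge n/(3\log T)-1$, so $\mu(A)\le M2^{-m}\le1/4$. Hence $\E\,\TV(\hat\mu,\mu)\ge5/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
We use the familiar energy barriers of expander codes. There are constants $c\ge2$ and $\gamma\in(0,1)$ such that, for infinitely many $n$, there is a bipartite graph with the following properties \cite{SS96}. It has $n$ variable nodes of degree $c$ and $n/2$ check nodes of degree $2c$. Every set $S$ of at most $\gamma n$ variables has at least $\frac34c|S|$ neighbors.

Such a set has at least $c|S|/2\ge|S|$ neighbors that are adjacent to it exactly once. So the parity-check matrix $\Gamma$, over $\mathbb F_2$, satisfies
\begin{equation}\label{eq:expansion}
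|\Gamma e|\ge|e|\qquad\text{whenever }|e|\le\gamma n,
\end{equation}
where $|\cdot|$ denotes Hamming weight. In particular, the code $\ker\Gamma$ has minimum distance greater than $\gamma n$. It has at least $2^{n/2}$ elements.

Let $H(x)=-\frac{16}\gamma|\Gamma x|$. This model has bounded degree and bounded width. Put $r=\lfloor\gamma n/2\rfloor$, and take $n$ large enough that $r\ge\gamma n/4$. The partition function is at least $1$, so the set $D=\{x:|\Gamma x|\ge r/2\}$ has
\[
\mu(D)\le2^ne^{-2n}\le e^{-n}.
\]
With probability at least $1-(nT+1)e^{-n}$, the chain never visits $D$. By \eqref{eq:expansion}, two points outside $D$ cannot be at distance exactly $r$. Each update changes at most one coordinate, so on this event the chain stays at distance less than $r$ from its starting point.

The measure $\mu$ is invariant under adding codewords. The translates of a ball of radius $r-1$ by codewords are disjoint, so each such ball has mass at most $2^{-n/2}$. Testing on the union of these balls around the training points gives
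\[
\E\,\TV(\hat\mu,\mu)\ge1-(nT+1)e^{-n}-M2^{-n/2}.
\]
For $M,T\le2^{n/4}$ and large $n$, this is at least $1/2$.
\end{proof}

\end{document}
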